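# Strong Consistency of BRPA Estimators under Stationary Errors: A Sharp Gaussian Bound and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best-r-point-average (BRPA) estimator $\hat x_n$ of the maximizer $x_0$ of a regression function $m$ is known to be strongly consistent for i.i.d. errors that are bounded above. We study how far independence can be relaxed, for fixed $r$, a well-separated maximum and an i.i.d. design independent of the errors. Consistency holds for all stationary errors with a given marginal law if and only if that law is bounded above. For a normal marginal, a mixing rate $a(n)$ guarantees consistency if and only if $\log a(n)/(\log n)^2\to-\infty$. In contrast, every stationary jointly Gaussian error sequence gives strong consistency, whatever its correlations. For such errors with variance $\sigma^2$, and an interior peak of power type near which the design density is bounded, $m(x_0)-m(\hat x_n)\le(\sigma+o(1))\log\log n/\sqrt{2\log n}$ almost surely. We construct an ergodic Gaussian sequence that attains the constant $\sigma$ for every $r$. Independent errors attain it only for $r=1$.

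**Key words:** BRPA estimator, nonparametric regression, strong consistency, stationary Gaussian sequence, mixing rate

Let the observations follow the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1}$$

where $m$ is a Borel function on a compact convex set $D\subset\mathbf R^d$. We wish to locate its maximizer $x_0$.

One can first smooth the data and then maximize the fitted function, as in Müller [1]. The best-r-point-average (BRPA) method of Changchien [2] needs no smoothing. Its estimator $\hat x_n(r)$ is the mean of the design points belonging to the $r$ largest of $Y_1,\dots,Y_n$, with ties broken by any rule.

Chen et al. [3] obtained weak consistency and rates of convergence, and this theory was developed further in [4–6]. Zhu and Gao [7] proved strong consistency for i.i.d. errors with a density and a finite upper endpoint. For i.i.d. pairs with a continuous distribution, Stepanov [8] gave an integral test for almost sure convergence of the concomitant of the maximum, which corresponds to $r=1$; see also [9]. To our knowledge, the existing results on the BRPA estimator all assume independent errors. The classical extreme value theory of stationary Gaussian sequences allows dependence, but it asks the correlations to decay, as in Berman [10].

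This paper treats stationary errors under a random design. The endpoint condition of [7] turns out to be exactly what is needed for consistency under arbitrary stationary dependence. Without it the estimator can fail, even with normal marginals and mixing faster than every power of $n$. For jointly Gaussian errors, however, no restriction on the dependence is needed. For peaks of power type we find the worst almost sure rate over all stationary Gaussian sequences, including its constant.

## 1 Main Results and Their Proofs

Write

$$\Delta(x)=m(x_0)-m(x),\quad A(\delta)=\{x\in D:\Delta(x)\le\delta\},\quad \Delta_i=\Delta(X_i),\quad G(t)=P(\Delta_1\le t).$$

For a distribution function $F$, put $\bar F=1-F$ and $\omega(F)=\sup\{u:F(u)<1\}$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive constants that may vary from line to line. The integer $r\ge1$ does not depend on $n$. We set

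$$\varphi_n=\frac{\log\log n}{\sqrt{2\log n}},\qquad \Lambda_r=\limsup_{n\to\infty}\frac{\Delta(\hat x_n(r))}{\varphi_n}.$$

Stationary means strictly stationary, and stationary sequences are extended to $i\in\mathbf Z$. The coefficient $\alpha(n)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(\varepsilon_i:i\le0)$ and $E'\in\sigma(\varepsilon_i:i\ge n)$. The coefficient $\beta(n)$ is the total variation distance between the joint law of $(\varepsilon_i)_{i\le0}$ and $(\varepsilon_i)_{i\ge n}$ and the product of their laws. Thus $\alpha(n)\le\beta(n)$. A *rate* is a nonincreasing sequence $a(n)\ge 0$ that tends to $0$.

We use the following conditions. The first three are the random design conditions of [7].

**A1** $x_0$ is the only maximizer of $m$.

**A2** $A(\delta)$ has positive Lebesgue measure for each $\delta>0$, and $\sup_{x\in A(\delta)}|x-x_0|\to0$ as $\delta\to0$.

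**B** The $X_i$ are i.i.d. with a density $g$ on $D$ satisfying $\inf_Dg>0$, and they are independent of the errors.

**A3** $x_0$ is interior to $D$, $g$ is bounded near $x_0$, and $\Delta(x)/\|x-x_0\|^\rho\to1$ as $x\to x_0$, for some norm $\|\cdot\|$ and some $\rho>0$.

A smooth peak with negative definite Hessian has the form in A3, with $\rho=2$.

**Theorem 1** Assume A1, A2 and B. Let the errors be any stationary Gaussian sequence with variance $\sigma^2>0$.

(i) $\hat x_n(r)\to x_0$ almost surely.

(ii) If A3 also holds, then $\Delta(\hat x_n(r))=O_P((\log n)^{-1/2})$, and $\Lambda_r\le\sigma$ almost surely.

**Theorem 2** Fix $m$ and $g$ satisfying A1–A3 and B, and let $\sigma>0$.

(i) There is an ergodic stationary Gaussian error sequence with variance $\sigma^2$ such that, almost surely, $\Lambda_r=\sigma$ for every $r\ge1$.

(ii) For independent $N(0,\sigma^2)$ errors, almost surely $\Lambda_1=\sigma$ and $\Lambda_r\le\sigma r^{-\min(1,\rho)}$.

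For a distribution with $\omega(F)=\infty$ and a rate $a$, consider the conditions

$$a\big(\lceil\bar F(u)/\bar F(u+\delta)\rceil\big)=O(\bar F(u))\ \text{ as }u\to\infty,\quad\text{for every }\delta>0,\tag{2}$$

$$\sum_{k\ge1}\bar F((k+1)\delta)/\bar F(k\delta)<\infty\quad\text{for every }\delta>0.\tag{3}$$

**Theorem 3** Assume A1, A2 and B. Let $F$ be a distribution function and $a$ a rate.

(i) If $\omega(F)<\infty$, then $\hat x_n(r)\to x_0$ almost surely for all stationary errors with marginal $F$.

(ii) If $\omega(F)=\infty$ and (2) fails, there are stationary errors with marginal $F$ and $\beta(n)\le a(n)$ for all $n$ such that $\hat x_n(r)$ does not converge to $x_0$ in probability. The same errors work for all $m$, $g$ and $r$.

(iii) If $\omega(F)=\infty$ and both (2) and (3) hold, then $\hat x_n(r)\to x_0$ almost surely for all stationary errors with marginal $F$ and $\alpha(n)\le a(n)$.

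**Corollary 1** Assume A1, A2 and B.

(i) $\hat x_n(r)$ is strongly consistent for all stationary errors with marginal $F$ if and only if $\omega(F)<\infty$. This remains true if only errors with $\beta(n)\to0$ are admitted.

(ii) For a rate $a$, $\hat x_n(r)$ is strongly consistent for all stationary errors with marginal $\Phi$ and $\alpha(n)\le a(n)$ if and only if $\log a(n)/(\log n)^2\to-\infty$.

**Remark 1** Condition (3) concerns the marginal tail alone. Conditions of this kind occur in the almost sure stability of maxima of independent variables [11]. We do not discuss its necessity. Among laws that satisfy it, (2) is the exact condition on the mixing rate.

**Remark 2** The random design in Theorem 1 cannot be replaced by an arbitrary equidistributed one. Take $m(x)=-x$ on $[0,2]$ and $\varepsilon_i=(-1)^iZ$ with $Z$ standard normal. Spread the odd design points over $[0,1]$ and the even ones over $[1,2]$. On the event $Z>1$ we have $\hat x_n(r)\ge1$ for all $n\ge2r$.

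We now prepare for the proofs, assuming A1, A2 and B throughout. Put $W_i=Y_i-m(x_0)=\varepsilon_i-\Delta_i$. Call $i\le n$ *leading at time $n$* if fewer than $r$ indices $j\le n$ have $W_j>W_i$. Let $R_n$ be the largest $\Delta_i$ over these indices.

The estimator averages design points with leading indices. By A2, $R_n\to0$ therefore implies $\hat x_n(r)\to x_0$. Under A3 the triangle inequality then gives

$$\Delta(\hat x_n(r))\le(1+o(1))R_n.\tag{4}$$

With $\kappa=d/\rho$, condition A3 also gives

$$G(t)\ge ct^\kappa\ \ (0<t\le1),\qquad G(t)\le Ct^\kappa\ \ (t>0),\qquad\int e^{-us}\,dG(s)\le Cu^{-\kappa}\ \ (u>0).\tag{5}$$

By shifting and rescaling (1), we may take Gaussian errors to have mean $0$ and variance $1$. The range $T_n=\max_{i\le n}\varepsilon_i-\min_{i\le n}\varepsilon_i$ then satisfies $ET_n\le2\sqrt{2\log n}$. We also use

$$\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u),\qquad u,v\ge0.\tag{6}$$

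Three lemmas are needed. The first rests on Ehrhard's inequality [12]. If $\mu$ is a standard Gaussian measure, $K_1,K_2$ are convex sets with measures in $(0,1)$, and $0<s<1$, then

$$\Phi^{-1}\big(\mu(sK_1+(1-s)K_2)\big)\ge s\Phi^{-1}(\mu(K_1))+(1-s)\Phi^{-1}(\mu(K_2)).$$

The idea of applying it to the lower tail of a convex function comes from Kwapień [13] and Paouris and Valettas [14].

**Lemma 1** Let $Z_0,\dots,Z_k$ be jointly Gaussian $N(0,1)$ variables, where $k\le n$ and $n\ge3$. For constants $c_j\ge0$ put

$$h(s)=P(Z_0-s\ge Z_j-c_j\text{ for }1\le j\le k).$$

Suppose that $h(s_0)\le\bar\Phi(z)$ for some $s_0\ge0$ and $z>0$. If $0\le\lambda\le z^2/(s_0+1+\sqrt{2\log n})$, then $e^{\lambda s}h(s)$ is nonincreasing on $[s_0,\infty)$.

**Proof** The hypothesis forces $k\ge1$. We have $h(s)=P(V\le-s)$, where $V=\max_{j\ge1}(Z_j-c_j-Z_0)$ is a convex function of a standard Gaussian vector. If $h$ takes the value $1$, this function is bounded above and hence constant. Then $h=0$ on $[s_0,\infty)$ and there is nothing to prove. Otherwise $\psi=-\Phi^{-1}\circ h$ is finite and nondecreasing on $\{h>0\}$, and it is convex there by Ehrhard's inequality.

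Put $b=1+\sqrt{2\log n}$. Then

$$h(-b)\ge P(Z_0\ge-1)-n\bar\Phi(b-1)\ge0.84-(4\pi\log n)^{-1/2}>1/2.$$

Thus $\psi(-b)<0$, and convexity shows that $\psi(s)/(s+b)$ is nondecreasing for $s>-b$. If $s_0\le s<t$ and $h(t)>0$, it follows that

$$\psi(t)-\psi(s)\ge\frac{\psi(s)}{s+b}(t-s)\ge\frac{z}{s_0+b}(t-s).$$

Since $\psi(s)\ge z$, inequality (6) gives $h(t)\le h(s)\exp\{-z^2(t-s)/(s_0+b)\}$. ∎

**Lemma 2** Let the errors be stationary Gaussian with $N(0,1)$ marginals. Fix $\theta\in(0,1)$ and put $\lambda=\theta\sqrt{2\log N}$. Let $\eta=\eta_N\in(0,1]$ satisfy $\log(\eta G(\eta))=o(\log N)$. Then for all large $N$ and all $t\ge3\eta$,

$$P(R_N>t)\le C(Q+N^{-2}),\qquad P\Big(\max_{N\le n\le N^2}R_n>t\Big)\le C\Big(\frac{\sqrt{\log N}}{\eta}\,Q+N^{-2}\Big),\tag{7}$$

where $C$ depends only on $r$, and

$$Q=\frac1{G(\eta)}\int_{(t,\infty)}e^{-\lambda(s-3\eta)}\,dG(s).$$

**Proof** Being among the $r$ largest is not a convex condition, so we first thin the sample. Let $\zeta_j$ be independent Bernoulli variables with mean $1/r$, independent of the data. For $n\ge N$ and $i\le n$, define

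$$E_{i,n}(s)=\{\varepsilon_i-s\ge W_j\text{ for all }j\le n\text{ with }j\ne i\text{ and }\zeta_j=1\}.$$

Let $h_{i,n}(s)$ be its conditional probability given all the $X_j$ and $\zeta_j$. This function has the form in Lemma 1, and it does not depend on $(X_i,\zeta_i)$.

*Step 1: $h_{i,n}(2\eta)$ is small.* Let $\nu$ be the number of indices $j\le n$, $j\ne i$, with $\varepsilon_j>\varepsilon_i-\eta$. Put $k=\lceil4r\log n/G(\eta)\rceil$.

Call an index $l$ *exposed* if fewer than $k$ indices $1\le j<l$ have $\varepsilon_j>\varepsilon_l-\eta$. By stationarity, the probability that $l$ is exposed is nonincreasing in $l$. A half-open interval of length $\eta$ contains $\varepsilon_l$ for at most $k$ exposed indices. Hence at most $k(1+T_n/\eta)$ indices $l\le n$ are exposed. If $\nu<k$, then $i$ is exposed. For $i>n/2$ we obtain

$$P(\nu<k)\le\frac{2k}{n}\Big(1+\frac{2\sqrt{2\log n}}{\eta}\Big).$$

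Reversing time gives the same bound for $i\le n/2$.

On $E_{i,n}(2\eta)$, none of the $\nu$ indices has both $\zeta_j=1$ and $\Delta_j\le\eta$. Conditioning on the errors gives

$$P(E_{i,n}(2\eta),\ \nu\ge k)\le(1-G(\eta)/r)^k\le n^{-4}.$$

Now $\nu$ is independent of the $X_j$ and $\zeta_j$. By Markov's inequality, outside an event of probability at most $n^{-3}$,

$$h_{i,n}(2\eta)\le P(\nu<k)+n^{-1}\le n^{-1+o(1)}.$$

Here $o(1)\to0$ as $N\to\infty$, uniformly in $n\ge N$ and $i\le n$. For large $N$, Lemma 1 applies with $s_0=2\eta$ and $z^2=(1+\theta)\log n$. Thus, outside the same event, $e^{\lambda s}h_{i,n}(s)$ is nonincreasing on $[2\eta,\infty)$.

*Step 2: comparison with events that can be counted.* Let $L_{i,n}$ be the event that $i$ is leading at time $n$ and $\Delta_i>t$. On this event at most $r-1$ indices $j\le n$ have $W_j>W_i$. Given the data, they all have $\zeta_j=0$ with probability at least $(1-1/r)^{r-1}\ge1/e$, where $0^0=1$. By Step 1,

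$$\begin{aligned}P(L_{i,n})&\le e\,E\int_{(t,\infty)}h_{i,n}(s)\,dG(s)\\&\le eQ\,G(\eta)\,Eh_{i,n}(3\eta)+en^{-3}=erQ\,P(V_{i,n})+en^{-3},\end{aligned}\tag{8}$$

where $V_{i,n}=E_{i,n}(3\eta)\cap\{\zeta_i=1,\ \Delta_i\le\eta\}$.

On $V_{i,n}$ we have $\varepsilon_i\ge\varepsilon_j+2\eta$ for every other $j\le n$ with $\zeta_j=1$ and $\Delta_j\le\eta$. Therefore $V_{1,N},\dots,V_{N,N}$ are disjoint. For the same reason, at most $1+T_{N^2}/(2\eta)$ of the events $V_{i,i}$, $N<i\le N^2$, occur.

An index $i$ that is leading at some time $n\in[N,N^2]$ is also leading at time $\max(i,N)$. Summing (8) over the events $L_{i,N}$, $i\le N$, gives the first bound in (7). Adding the events $L_{i,i}$, $N<i\le N^2$, gives the second. ∎

The next lemma is one step in the construction for Theorem 2. It makes the large errors occur in clusters. A cluster is large enough to contain $r$ slightly suboptimal design points fairly often, but too small to be likely to contain a better one.

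**Lemma 3** Assume A3. Let $\gamma_0$ be a finitely supported correlation function on $\mathbf Z$, and let $r\ge1$, $N\ge3$ and $\theta\in(0,1)$. There are $N'>N$ and a finitely supported correlation function $\gamma$, equal to $\gamma_0$ on $[-N,N]$, such that stationary Gaussian errors with variance $1$ and correlation $\gamma$ satisfy

$$P\big(\Delta(\hat x_n(r))\ge\theta^3\varphi_n\text{ for some }n\in[N,N']\big)\ge\theta.\tag{9}$$

If $r=1$, one may take $\gamma=\gamma_0$.

**Proof** Choose $\tau\in(0,1/4)$ so small that $\chi=2\tau(\kappa+1)$ satisfies

$$\chi<\kappa,\qquad 2\theta+(r-1)\chi<2-2\tau.\tag{10}$$

Let $U$ be a large parameter. Limits below are taken as $U\to\infty$, and constants do not depend on $U$.

*Step 1: the errors.* Suppose that $\gamma_0(h)=0$ for $|h|>q_0$, and put $q=N+2q_0+1$. Let $K=\lfloor U^{2-\tau+\kappa(1-2\tau)}\rfloor$ if $r\ge2$, and $K=1$ if $r=1$. From a standardized stationary Gaussian sequence $\varepsilon^0$ with correlation $\gamma_0$, form

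$$\varepsilon_i=K^{-1/2}\sum_{k=0}^{K-1}\varepsilon^0_{i+kq}.$$

Its correlation function is

$$\gamma(h)=\sum_k(1-|k|/K)_+\,\gamma_0(h-kq),$$

and at most one term of this sum is nonzero. So $\gamma=\gamma_0$ on $[-N,N]$, and $\gamma(h)=0$ for $|h|>\ell:=Kq$.

We have $\max_{h\ne0}|\gamma_0(h)|<1$, because $|\gamma_0(h)|=1$ would force $|\gamma_0(kh)|=1$ for all $k$. Thus $\gamma(h)$ can be near $1$ only when $q$ divides $h$. For large $U$,

$$\#\{h\ne0:1-\gamma(h)\le U^{\tau-2}\}\le2U^{\kappa(1-2\tau)}.\tag{11}$$

Also $1-\gamma(kq)\le U^{-2-\tau}$ for $0\le k\le H:=\lfloor KU^{-2-\tau}\rfloor$. When $r\ge2$ we have $H\sim U^{\kappa-\chi}$.

*Step 2: independent trials.* Put $t=2\theta\log U/U$. Fix a closed ball $S_0\subset\{y:\theta<\|y\|^\rho<1\}$ of positive radius, and let $S=x_0+t^{1/\rho}S_0$. By A3, for large $U$,

$$\theta t\le\Delta\le t\ \text{ on }S,\qquad P(X_1\in S)\ge cU^{-\kappa}.$$

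For integers $0\le l\le U^{2-2\tau}$, put

$$u_l=U+lU^{\tau-1},\qquad n_l=\lfloor c_0U^\kappa/\bar\Phi(u_l)\rfloor.$$

By (5) and (6), $P(W_1>u_l)\le CU^{-\kappa}\bar\Phi(u_l)$. Choose $c_0>0$ so that $n_lP(W_1>u_l)\le1/2$. Uniformly in $l$,

$$\log n_l\sim U^2/2,\qquad u_lt=2\theta\log U+o(1),\qquad\bar\Phi(u_l)/\bar\Phi(u_{l-1})\le e^{-U^\tau}.$$

For $l\ge1$ let $I_l=(2n_{l-1},n_l]$. Let $E_l$ be the event that exactly $r$ indices $j\in I_l$ have $W_j>u_l$, and that their design points all lie in $S$. The gaps between the blocks exceed $\ell$, so the $E_l$ are independent.

The probability that $\varepsilon_j>u_l$ for some $l\geq 1$ and some $j\le2n_{l-1}$ is at most $CU^{2+\kappa}e^{-U^\tau}\to0$. Outside this event, $E_l$ implies $\hat x_{n_l}(r)\in S$, because $S$ is convex. In that case

$$\Delta(\hat x_{n_l}(r))\ge\theta t=(\theta^2+o(1))\varphi_{n_l}.$$

It therefore suffices to prove $\sum_lP(E_l)\to\infty$. We can then fix a large $U$ and take $N'=\max_ln_l$.

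*Step 3: the probability of one trial.* Write $u=u_l$. Consider the sets

$$J=\{i,\,i+k_1q,\,\dots,\,i+k_{r-1}q\}\subset I_l,\qquad1\le k_1<\dots<k_{r-1}\le H,$$

which are singletons when $r=1$. There are at least $cn_lU^{(r-1)(\kappa-\chi)}$ of them. Let $D_J$ be the event that $X_j\in S$ for all $j\in J$ and

$$u+t+1/U\le\varepsilon_i\le u+t+2/U.$$

Since $\Phi'(u)\ge u\bar\Phi(u)$,

$$P(D_J)\ge cU^{-\kappa r}\,U^{-1}\Phi'(u+t+2/U)\ge c\,\bar\Phi(u)\,U^{-\kappa r-2\theta}.$$

Put $v_j=1-\gamma(j-i)$ and write $\varepsilon_j=(1-v_j)\varepsilon_i+\xi_j$. The centered Gaussian family $(\xi_j)$ is independent of $\varepsilon_i$, and $\operatorname{Var}\xi_j\le2v_j$. Each of the following events is independent of $D_J$.

(a) $W_j\le u$ for all $j\in I_l$ with $|j-i|>\ell$. This fails with probability at most $1/2$.

(b) $|\xi_j|\le\sqrt{v_j}\,U^{\tau/4}$ whenever $|j-i|\le\ell$. This fails with probability $o(1)$, since $\ell$ is at most a power of $U$.

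(c) $\Delta_j>U^{\tau-1}$ for all $j\notin J$ with $v_j\le U^{\tau-2}$. By (5) and (11), this fails with probability at most $CU^{-\kappa\tau}$.

Suppose that $D_J$, (a), (b) and (c) all occur. For $j\in J$,

$$|\varepsilon_j-\varepsilon_i|\le2U^{-1-\tau}+U^{-1-\tau/4}<1/U,$$

so $W_j>u$. For $j\notin J$ with $|j-i|\le\ell$,

$$\varepsilon_j-u\le2t-v_jU+\sqrt{v_j}\,U^{\tau/4}.$$

If $v_j\le U^{\tau-2}$, the right side is at most $2t+U^{3\tau/4-1}<U^{\tau-1}$, so $W_j<u$ by (c). If $v_j>U^{\tau-2}$, the right side is at most $2t-v_jU/2<0$, and again $W_j<u$.

Hence $\{j\in I_l:W_j>u\}=J$. The events obtained for different $J$ are therefore disjoint subsets of $E_l$. Each has probability at least $(1/2-o(1))P(D_J)$. Summing over $J$ gives

$$P(E_l)\ge cU^{\kappa+(r-1)(\kappa-\chi)-\kappa r-2\theta}=cU^{-2\theta-(r-1)\chi}.$$

There are $\lfloor U^{2-2\tau}\rfloor$ trials, so $\sum_lP(E_l)\to\infty$ by (10). ∎

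**Proof of Theorem 1**

(i) In Lemma 2 take $\theta=1/2$, a fixed $\eta\in(0,1]$ and $t=4\eta$. Then $Q\le e^{-\lambda\eta}/G(\eta)$, and the second bound in (7) is summable along $N=2^k$. By the Borel–Cantelli lemma, $\limsup R_n\le4\eta$ almost surely. Hence $R_n\to0$ almost surely.

(ii) Take $\theta\in(1/2,1)$ and $\eta=1/\lambda$. By (5), Lemma 2 applies and

$$Q\le C\lambda^\kappa e^{-\theta\lambda t}\int e^{-(1-\theta)\lambda s}\,dG(s)\le Ce^{-\theta\lambda t}.$$

The first bound in (7) shows that $\lambda R_N$ is bounded in probability. With (4), this gives the first assertion.

For $t=\theta^{-3}\varphi_N$, the second bound in (7) is at most $C(\log N)^{1-1/\theta}$. This is summable along $N_k=\lceil\exp(\theta^{-k})\rceil$. Moreover $N_{k+1}\le N_k^2$ for large $k$, and $\varphi_{N_k}/\varphi_{N_{k+1}}\to\theta^{-1/2}$. Thus $\limsup R_n/\varphi_n\le\theta^{-7/2}$ almost surely. Let $\theta\uparrow1$ and use (4). ∎

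**Proof of Theorem 2**

(i) We iterate Lemma 3 on widely separated scales, in the manner of a Riesz product. Let $(r_k)$ contain every positive integer infinitely often, and put $\theta_k=1-2^{-k}$. Start with $\gamma_0=\mathbf 1_{\{0\}}$ and $N_0'=3$. Given $\gamma_{k-1}$ and $N'_{k-1}$, choose $N_k>N'_{k-1}$ such that

$$\sum_h\gamma_{k-1}(h)^2\le N_k/k.\tag{12}$$

Apply Lemma 3 to $(\gamma_{k-1},r_k,N_k,\theta_k)$ to obtain $\gamma_k$ and $N_k'$.

The $\gamma_k$ converge pointwise to a correlation function $\gamma$, which equals $\gamma_k$ on $[-N_{k+1},N_{k+1}]$. Take Gaussian errors with correlation $\gamma$. The $k$th event (9) involves only the first $N'_k<N_{k+1}$ observations, so it still has probability at least $1-2^{-k}$. Almost surely, all but finitely many of these events occur. Hence $\Lambda_r\ge1$ for every $r$, and Theorem 1 gives equality.

By Wiener's lemma, $(2N+1)^{-1}\sum_{|h|\le N}\gamma(h)^2$ converges to the sum of the squared atoms of the spectral measure. By (12), this limit is zero. A stationary Gaussian sequence whose spectral measure has no atoms is ergodic [15].

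(ii) If $r_k=1$ for all $k$, the construction can leave $\gamma_0$ unchanged. So $\Lambda_1=1$ for independent errors.

For general $r$, fix $\theta\in(0,1)$ and put $w_n=\theta\sqrt{2\log n}$. The $W_i$ are i.i.d. with a continuous law, and

$$P(W_1>w_n)\ge G(1)\bar\Phi(w_n+1)=n^{-\theta^2+o(1)}.$$

Almost surely, therefore, all leading $W_i$ exceed $w_n$ for large $n$. Since $\theta$ is arbitrary and $W_i\le\varepsilon_i$, we also have $\max_{i\le n}W_i\sim\sqrt{2\log n}$ almost surely.

Given all the $W_j$, the $\Delta_i$ are independent, with laws proportional to $e^{-W_is-s^2/2}dG(s)$. When $W_i>w_n\ge1$, (5) gives

$$E(e^{\theta w_n\Delta_i}\mid W_i)\le\frac{\int e^{-(1-\theta)W_is}\,dG(s)}{e^{-2}G(1/W_i)}\le C.$$

Let $\Sigma_n$ be the sum of the $\Delta_i$ over the leading indices at time $n$. The index $n$ is leading at time $n$ with probability $r/n$. By Markov's inequality,

$$P(n\text{ is leading, all leading }W_i>w_n,\ \Sigma_n>\theta^{-3}\varphi_n)\le Cn^{-1}(\log n)^{-1/\theta},$$

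which is summable.

Let $n'$ be the largest leading index at time $n$. Then $n'$ is leading at time $n'$, and $\Sigma_n=\Sigma_{n'}$. The maxima of the $W_i$ at these two times agree, so $\log n'\sim\log n$. Letting $\theta\uparrow1$, we get $\limsup\Sigma_n/\varphi_n\le1$ almost surely. Finally, by A3,

$$\Delta(\hat x_n(r))\le(1+o(1))\Big(\frac1r\sum_{i\text{ leading}}\Delta_i^{1/\rho}\Big)^\rho\le(1+o(1))\,r^{-\min(1,\rho)}\,\Sigma_n.\qquad∎$$

**Proof of Theorem 3**

In (i) and (iii) we look for $r$ nearly maximal errors at nearly optimal design points, as in [7]. In (ii) we cluster large errors by moving maxima, a classical device in extreme value theory; see Newell [16].

(i) Let $\varepsilon^*=\sup_{i\ge1}\varepsilon_i$, which is finite, and fix $\delta>0$. Apply the Poincaré recurrence theorem to the events $\{\varepsilon_i>u\}$ with $u$ rational. It shows that, almost surely, infinitely many $\varepsilon_i$ exceed $\varepsilon^*-\delta$. By B, infinitely many of these indices have $\Delta_i\le\delta$. Eventually every leading $W_i$ exceeds $\varepsilon^*-2\delta$, and then $R_n\le2\delta$.

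(ii) *Construction.* Since (2) fails, there are $\delta>0$ and $u_k\to\infty$ with $a(L_k)/p_k\to\infty$, where

$$p_k=\bar F(u_k),\qquad q_k=\bar F(u_k+\delta),\qquad L_k=\lceil p_k/q_k\rceil.$$

Passing to a subsequence, we may assume that for $k\ge1$,

$$u_{k+1}>u_k+\delta,\qquad p_k\le2^{-k-2}\min\{1,a(L_k)\},\qquad p_{k+1}\le2^{-k}q_k.$$

Let $I_k=(u_k,u_k+\delta]$ for $k\ge1$, and let $I_0$ be the complement of their union. Put

$$b_k=p_k-q_k,\qquad s_k=\sum_{l>k}b_l,\qquad z_k=\frac{b_k}{1-s_k}.$$

Then $s_k\le p_{k+1}$. Consequently $z_k\le2p_k$ and $z_k\le(1+o(1))p_k$.

Take independent Bernoulli variables $\xi_{k,j}$, for $k\ge1$ and $j\in\mathbf Z$, with $P(\xi_{k,j}=0)=(1-z_k)^{1/L_k}$. Define

$$Z_{k,i}=\max_{i-L_k<j\le i}\xi_{k,j},\qquad K_i=\max\big(\{0\}\cup\{k:Z_{k,i}=1\}\big).$$

We have $P(Z_{k,i}=1)=z_k$, so $K_i$ is finite almost surely. Since $1-z_l=(1-s_{l-1})/(1-s_l)$,

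$$P(K_i\le k)=\prod_{l>k}(1-z_l)=1-s_k.$$

Thus $P(K_i=k)$ is the $F$-probability of $I_k$, for every $k\ge0$.

Let $e_{k,i}$ be further independent variables, with law $F$ conditioned on $I_k$. Sets $I_k$ of probability zero are ignored. Put $\varepsilon_i=e_{K_i,i}$. This sequence is stationary and has marginal $F$.

*Mixing.* Define $\varepsilon_i'$, $i\ge1$, in the same way after replacing every $\xi_{k,j}$ with $j\le0$ by $0$. The new sequence is independent of $(\varepsilon_i)_{i\le0}$. It agrees with $\varepsilon_i$ for all $i\ge n$, unless $Z_{k,0}=1$ for some $k$ with $L_k>n$. Hence

$$\beta(n)\le2\sum_{k:L_k>n}z_k\le\sum_{k:L_k>n}2^{-k}a(L_k)\le a(n).$$

*Inconsistency.* Let $n_k=\lceil1/q_k\rceil$ and $E_k=\{K_i<k\text{ for }1\le i\le n_k\}$. Since $(n_k-1)/L_k\le1/p_k$ and $n_ks_k\to0$,

$$P(E_k)\ge(1-z_k)^{(n_k+L_k-1)/L_k}-n_ks_k\ge e^{-1}-o(1).$$

On $E_k$, none of the first $n_k$ errors lies in $I_k$, and only those with $K_i=0$ can exceed $u_k+\delta$. Given $(K_i)$, these do so independently, each with probability

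$$\frac{q_k-s_k}{1-s_0}\sim\frac{q_k}{1-s_0}.$$

The sequence $(K_i)$ is a stationary function of an i.i.d. sequence. By the ergodic theorem, the number of $i\le n_k$ with $K_i=0$ is almost surely $(1-s_0+o(1))n_k$. The Poisson limit of the binomial law now shows that, with probability at least $e^{-2}/r!-o(1)$, exactly $r$ of the first $n_k$ errors exceed $u_k+\delta$ and all the others are at most $u_k$.

By A2 and B, there is a closed ball $S$ with $x_0\notin S$ and $\pi:=P(X_1\in S\cap A(\delta))>0$. With conditional probability $\pi^r$, the design points of these $r$ errors all lie in $S\cap A(\delta)$. They then have $W_i>u_k$, while all other indices have $W_i\le u_k$. Therefore

$$\liminf_kP(\hat x_{n_k}(r)\in S)\ge e^{-2}\pi^r/r!>0.$$

(iii) Fix $\delta>0$, and now write $p_k=\bar F(k\delta)$. For large $k$ put

$$L=\lceil p_{k+2}/p_{k+3}\rceil,\qquad J=\lceil1/p_{k+1}\rceil,\qquad n_k=JL.$$

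By (2), $a(L)\le Cp_{k+2}$. A union bound gives

$$P\Big(\max_{i\le n_k}\varepsilon_i>(k+3)\delta\Big)\le JLp_{k+3}\le4p_{k+2}/p_{k+1}.\tag{13}$$

The events $H_j=\{\varepsilon_{jL}>k\delta,\ \Delta_{jL}\le\delta\}$ have probability $\pi=G(\delta)p_k$. Let $E_j$ be the event that fewer than $r$ of $H_1,\dots,H_j$ occur. Conditioning on the design gives

$$P(E_j\cap H_{j+1})\ge\pi P(E_j)-a(L).$$

At most $r$ of the events $E_j\cap H_{j+1}$ occur, and the $E_j$ decrease. Summing over $0\le j<J$ yields

$$P(E_J)\le\frac r{J\pi}+\frac{a(L)}\pi\le Cp_{k+1}/p_k.\tag{14}$$

By (3), the bounds (13) and (14) are summable in $k$. So almost surely, for all large $k$, the first $n_k$ errors are at most $(k+3)\delta$, and at least $r$ of $W_1,\dots,W_{n_k}$ exceed $(k-1)\delta$. In particular, $\max_{i\le n}\varepsilon_i\to\infty$.

For large $n$, choose $k$ with $(k+3)\delta<\max_{i\le n}\varepsilon_i\le(k+4)\delta$. Then $n>n_k$, so every leading $W_i$ exceeds $(k-1)\delta$. Hence $R_n\le5\delta$. Since $\delta$ is arbitrary, $R_n\to0$ almost surely. ∎

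**Proof of Corollary 1**

(i) Sufficiency is Theorem 3(i). If $\omega(F)=\infty$, choose $u_k\to\infty$ with $\bar F(u_k)\le k^{-2}$, and put

$$L_k=\lceil\bar F(u_k)/\bar F(u_k+1)\rceil,\qquad a(n)=\sup\{1/k:L_k\ge n\},$$

where $\sup\emptyset=0$. Then $a$ is a rate and $a(L_k)\ge k\bar F(u_k)$. So (2) fails, and Theorem 3(ii) applies.

(ii) Condition (3) follows from (6). For fixed $\delta$, the function $L(u)=\lceil\bar\Phi(u)/\bar\Phi(u+\delta)\rceil$ takes every large integer value, and $\log L(u)\sim\delta u$. Thus

$$-\log\bar\Phi(u)\sim\frac{(\log L(u))^2}{2\delta^2}.$$

Since $\delta$ may be arbitrarily small, (2) is equivalent to $\log a(n)/(\log n)^2\to-\infty$. Now apply Theorem 3(ii) and (iii). ∎

## 2 Examples

We illustrate the theorems by calculation, using the regression function $m(x)=\exp(-(x-1)^2)$ from the simulations in [7]. Take the standard normal design conditioned on $D=[-3,3]$. Conditions A1–A3 and B hold with $x_0=1$ and $\Delta(x)\sim(x-1)^2$. For every stationary Gaussian error sequence with variance $\sigma^2$, Theorem 1 gives

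$$\limsup_{n\to\infty}\frac{(2\log n)^{1/4}}{\sqrt{\log\log n}}\,|\hat x_n(r)-1|\le\sqrt\sigma\quad\text{almost surely}.$$

For independent errors, the left side is at most $\sqrt{\sigma/r}$. For the errors of Theorem 2(i), it equals $\sqrt\sigma$ for every $r$. Gaussian dependence thus preserves consistency, but it can remove the whole gain in this constant that comes from averaging.

Table 1 lists the mixing rates needed when only the marginal law is specified. The last two rows follow as in the proof of Corollary 1(ii), and (3) holds in both. With $L=\lceil\bar F(u)/\bar F(u+\delta)\rceil$, the quantity $-\log\bar F(u)$ is asymptotic to $(\log L/(\nu\delta))^{\nu/(\nu-1)}$ in the third row and to $\log L/(e^\delta-1)$ in the fourth.

**Table 1** Necessary and sufficient conditions on the rate $a$ for strong consistency under all stationary errors with marginal $F$ and $\alpha(n)\le a(n)$, assuming A1, A2 and B.

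| Marginal law | Condition on $a$ |
|---|---|
| $\omega(F)<\infty$, for example $U[-1,1]$ | none |
| $N(0,1)$ | $\log a(n)/(\log n)^2\to-\infty$ |
| $\bar F(u)=\exp(-u^\nu)$ for $u\ge0$, with $\nu>1$ | $\log a(n)/(\log n)^{\nu/(\nu-1)}\to-\infty$ |
| $\bar F(u)=\exp(-e^u)$ | $\log a(n)/\log n\to-\infty$ |

## References

[1] MÜLLER H G. Adaptive nonparametric peak estimation[J]. Ann Statist, 1989, 17: 1053-1069.

[2] CHANGCHIEN G M. Optimization of blast furnace burden distribution[C]//Proceedings of the 1990 Taipei Symposium in Statistics. Taipei, 1990: 63-78.

[3] CHEN H, HUANG M N L, HUANG W J. Estimation of the location of the maximum of a regression function using extreme order statistics[J]. J Multivariate Anal, 1996, 57: 191-214.

[4] BAI Z D, HUANG M N L. On the consistency of the best-r-points-average estimator for the maximizer of a nonparametric regression function[J]. Sankhyā A, 1999, 61: 208-217.

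[5] WU Y H, WANG X M. The consistency of BRPA estimation of the maximizer of a multivariate regression function[J]. Chinese J Appl Probab Statist, 2000, 16: 299-302.

[6] BAI Z D, CHEN Z H, WU Y H. Convergence rate of the best-r-point-average estimator for the maximizer of a nonparametric regression function[J]. J Multivariate Anal, 2003, 84: 319-334.

[7] ZHU C H, GAO Q B. Strong consistency of BRPA estimators for maximizer of nonparametric regression function[J]. J Nanjing Normal Univ (Nat Sci Ed), 2015(4): 57-60.

[8] STEPANOV A. On the use of the Borel–Cantelli lemma in Markov chains. arXiv:1306.3750, Theorem 3.1.

[9] BALAKRISHNAN N, STEPANOV A. Limit results for concomitants of order statistics[J]. Metrika, 2015, 78: 385-397.

[10] BERMAN S M. Limit theorems for the maximum term in stationary sequences[J]. Ann Math Statist, 1964, 35: 502-516.

[11] RESNICK S I, TOMKINS R J. Almost sure stability of maxima[J]. J Appl Probab, 1973, 10: 387-401.

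[12] EHRHARD A. Symétrisation dans l'espace de Gauss[J]. Math Scand, 1983, 53: 281-301.

[13] KWAPIEŃ S. A remark on the median and the expectation of convex functions of Gaussian vectors[C]//Probability in Banach Spaces 9. Boston: Birkhäuser, 1994: 271-272.

[14] PAOURIS G, VALETTAS P. A Gaussian small deviation inequality for convex functions[J]. Ann Probab, 2018, 46: 1441-1454.

[15] MARUYAMA G. The harmonic analysis of stationary stochastic processes[J]. Mem Fac Sci Kyushu Univ A, 1949, 4: 45-106.

[16] NEWELL G F. Asymptotic extremes for m-dependent random variables[J]. Ann Math Statist, 1964, 35: 1322-1325.
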